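# Fewer particles than dimensions in affine invariant Langevin dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble enrichment saves forward calls by running Affine Invariant Langevin Dynamics (ALDI) with few particles. We determine how far the final ensemble size $B$ can be reduced relative to the dimension $D$, in continuous time, for Gaussian priors and smooth Lipschitz forward models. Let the initial particles and the random kicks be drawn from the prior. Send first the time, and then $D$ and the initial batch size, to infinity with $B/D\to s\in(0,1]$. We show that the ensemble distribution has a deterministic limit, given by a variational principle. For linear models it is the posterior with the likelihood raised to the power $s$, so enrichment traces the homotopy from prior to posterior. For $s<1$ the limit differs from the posterior, unless the posterior has the mean and covariance of the prior. We also prove non-asymptotic lower bounds, one of which covers all kick directions that do not depend on the data. Finally, we show that changing two constants in the drift removes the threshold.

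## 1 Introduction

Suppose that a parameter $y$ is to be inferred from data $\Delta\in\mathbb R^K$, obtained by adding $\mathcal N(0,\Gamma)$ noise to the output $\mathcal G(y)$ of a forward model. For a Gaussian prior $\gamma$, the posterior is
$$\mu_*\propto e^{-L}\gamma,\qquad L(y)=\tfrac12|\Gamma^{-1/2}(\Delta-\mathcal G(y))|^2 .$$
After truncation to $D$ coordinates, ALDI [9] samples this measure with $B$ interacting particles, at a cost of $B$ forward calls per time step.

Eigel, Gruhlke and Sommer [7] reduce the total cost by two devices. *Ensemble enrichment* starts with a small batch and adds particles during the run. *Homotopy* introduces the target gradually. With the prior as auxiliary measure, it passes through
$$\mu_s\propto e^{-sL}\gamma,\qquad s\in[0,1].\tag{1.1}$$
For linear models and fixed $D$, they prove consistency for sufficiently large batches under an eigenvalue condition. For batches smaller than $D$ they suggest random kicks, and they leave open whether better informed noise would help [7, Section 3.1.3].

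We ask how small the final batch can be. When $y$ is a function, one may hope for $B\ll D$. The particles cannot leave their affine hull, but the hull of a moderate number of prior draws approximates posterior draws well in the function space norm, whatever $D$ is.

We show that ALDI nevertheless needs $B\approx D$, for a reason that links the two devices. For a linear model, a large ensemble with $B<D$ started from the prior settles near the measure (1.1) with $s=B/D$, although it is run with the full likelihood.

### 1.1 Related work

Garbuno-Inigo, Nüsken and Reich [9] prove ergodicity of ALDI for $B\ge D+2$. They note that for $B\le D$ the dynamics is confined to a subspace, as in ensemble Kalman inversion [12], and suggest this as a means of dimension reduction. Mean-field limits at fixed $D$ are proved in [5, 7, 19]. Tan and Chen obtain geometric ergodicity for $B\ge D+2$ [16], and time-uniform propagation of chaos in the Gaussian case for $B$ above a dimension-dependent threshold [17]. To our knowledge, the equilibrium for $B\le D$ and its high-dimensional limit have not been determined.

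For ensemble Kalman updates, the required ensemble size is governed by an effective dimension [1]. Our results show that this is false for ALDI. The function space samplers of [2, 6] avoid the subspace restriction by adding moves that leave the hull.

Several ingredients come from elsewhere. The Riemannian form of ALDI is from [9]. Lemma 4.1 adapts the generalized entropy projection of Topsøe and Csiszár [3, 18]. That random projections act like ridge regularization is known in sketching [4]. Functionals combining entropy with a function of the covariance occur in large deviations for random frames [13]. The modification in Corollary 4.2 uses a low-rank prior, in the spirit of ensemble smoothers [8].

### 1.2 Contribution

All results concern the continuous-time dynamics. The likelihood satisfies Assumption 2.1, except in the explicit Gaussian example of Theorem 5.1.

- **The limit below the dimension.** For initial particles and kicks drawn from the prior, we find the limit of the equilibrium ensemble as the initial batch grows and $B/D\to s\in(0,1]$ (Theorem 4.3, Corollary 4.1). It is the generalized minimizer of
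$$s\,\mathrm{KL}(\rho\,|\,\mu_*)+(1-s)\,\mathrm{KL}(\mathcal N_\rho\,|\,\gamma),$$
where $\mathcal N_\rho$ is the Gaussian with the mean and covariance of $\rho$. For linear models it equals $\mu_s$. Whenever $\mathcal N_{\mu_*}\ne\gamma$, it equals the posterior exactly when $s=1$.

- **Non-asymptotic lower bounds.** For the same initialization and bounded Hessian, the long-time error is at least an explicit multiple of $1-(B-1)/D$ times the shift of the mean (Theorem 4.1). In a model with one scalar observation, long-time accuracy $\delta$ for two data values requires $B\ge(1-7\delta)(D-1)$, for every hull chosen independently of the data (Theorem 4.2). For the Gaussian translation problem without enrichment, we give a sharp bound valid at all times and for all deterministic switch designs (Theorem 5.1).

- **A modification without threshold.** After changing two constants in the drift, a number of prior draws independent of $D$ achieves any given long-time accuracy with high probability (Corollary 4.2).

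## 2 Methodology

**Function space setting.** We identify $y$ with its normalized Karhunen–Loève coefficients. Let $\lambda_1\ge\lambda_2\ge\dots>0$ be summable and put
$$H=\Big\{y\in\mathbb R^{\mathbb N}:\ \|y\|^2:=\sum_j\lambda_jy_j^2<\infty\Big\},\qquad \gamma=\mathcal N(0,1)^{\otimes\mathbb N}.$$
The first $D$ coordinates span $\mathbb R^D\subset H$, with Euclidean norm $|\cdot|$, gradient $\nabla$, prior $\gamma_D=\mathcal N(0,I_D)$ and posterior $\mu_*^D\propto e^{-L}\gamma_D$. The Wasserstein distances $\mathcal W_1\le\mathcal W_2$ always refer to $\|\cdot\|$. We write $\rho(f)=\int f\,\mathrm d\rho$.

**Assumption 2.1.** The function $L\colon H\to[0,\infty)$ is $C^\infty$ on each $\mathbb R^D$, and for some $M$,
$$|L(y)-L(y')|\le M(1+\|y\|+\|y'\|)\,\|y-y'\|.\tag{2.1}$$

This holds if $\mathcal G$ is smooth and globally Lipschitz on $H$. We call the model *linear* if $\mathcal G$ is linear and bounded.

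**The particle propagator.** An ensemble $Y=(y^{(1)},\dots,y^{(B)})$ has mean $\bar y$ and ensemble distribution $\hat\mu=\frac1B\sum_i\delta_{y^{(i)}}$. Its covariance is $C=C^{1/2}(C^{1/2})^\top$, where $C^{1/2}=B^{-1/2}(y^{(1)}-\bar y,\dots,y^{(B)}-\bar y)$. For an integer $d$ and $\eta>0$, consider
$$\mathrm dy^{(i)}=-C(Y)\big(\nabla L(y^{(i)})+\eta y^{(i)}\big)\mathrm dt+\frac{d+1}{B}(y^{(i)}-\bar y)\,\mathrm dt+\sqrt2\,C(Y)^{1/2}\mathrm dW^{(i)},\tag{2.2}$$
with independent $B$-dimensional Brownian motions $W^{(i)}$. ALDI is the case $(d,\eta)=(D,1)$. By affine invariance, our choice of coordinates does not affect it.

### 2.1 Equilibrium on the affine hull

Write the affine hull of the ensemble as $S=p+V$, where $V$ is a linear space of dimension $k$ and $p\perp V$. Let the columns of $Q\in\mathbb R^{D\times k}$ be an orthonormal basis of $V$, and let $\Pi=QQ^\top$. We use the coordinates $y^{(i)}=p+Qz^{(i)}$ and $Z=(z^{(i)})_i$.

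**Proposition 2.1.** *Let the initial ensemble have hull $S$ with $1\le k\le d$. Then (2.2) has a unique global solution, and its hull is $S$ at all times. It is reversible with respect to*
$$P_S(\mathrm dZ)\propto\det C(Z)^{(d-k)/2}\prod_{i=1}^B\exp\Big(-L(p+Qz^{(i)})-\frac\eta2|z^{(i)}|^2\Big)\mathrm dZ.\tag{2.3}$$
*The law of $\hat\mu_t$ converges in total variation to the law of $\hat\mu$ under $P_S$.*

The proof is in Appendix B. We write $P_S^0$ for the measure (2.3) with $L=0$.

**Lemma 2.1.** *Suppose that each factor of the product in (2.3) is proportional to the density of $\mathcal N(m,\Sigma)$. Then under $P_S$, $\bar z\sim\mathcal N(m,\Sigma/B)$, and $BC(Z)$ is an independent Wishart matrix with scale $\Sigma$ and $n=B-1+d-k$ degrees of freedom.*

*Proof.* Without the determinant, this is the classical statement for a Gaussian sample, with $B-1\ge k$ degrees of freedom. Multiplying the Wishart density by $\det^{(d-k)/2}$ adds $d-k$ degrees of freedom. ∎

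**Remark 2.1.** Let $k=B-1\le D$. By the affine Blaschke–Petkantschin formula [15, Theorem 7.2.7], Lebesgue measure on $(\mathbb R^D)^B$ is a constant multiple of $\mathrm{vol}^{D-k}\,\mathrm dZ\,\mathrm dS$. Here $\mathrm dS$ is the invariant measure on $k$-dimensional affine subspaces, and $\mathrm{vol}\propto\det C(Z)^{1/2}$ is the volume of the simplex spanned by the particles. For ALDI, $P_S$ is therefore the conditional law of $B$ independent samples of $\mu_*^D$ given their hull. The error studied below arises because the hull keeps its initial law.

## 3 Ensemble enrichment

Slicing and diffusion propagation [7, Sections 3.1.1–3.1.2] add particles inside the current hull. A random kick adds a new direction. The following definition covers all three.

**Definition 3.1.** An *admissible run* starts from $b_0\ge2$ independent samples of $\gamma_D$. It has finitely many stages, separated by finite stopping times. Each stage follows (2.2), with $d$ at least the current hull dimension and with $L$ multiplied by a switch value in $[0,1]$. Between stages all particles are kept, and new ones of two kinds may be added:

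1. arbitrary points of the current hull;
2. *kicks* $y+\sigma\xi$, where $y$ is a current particle, $\sigma>0$ is arbitrary, and $\xi\sim\gamma_D$ is drawn afresh.

The number $a$ of kicks and the final size $B$ are deterministic. The last stage runs forever, with switch value $1$ and deterministic $(d,\eta)$.

From now on $S,p,\Pi,k,d,\eta$ refer to the last stage. Let $\hat\mu_\infty$ be the ensemble distribution obtained by drawing $S$ and then $Y\sim P_S$. By Proposition 2.1, the law of $\hat\mu_t$ converges to that of $\hat\mu_\infty$ in total variation. In particular, for $j=1,2$ and any target $\mu$,
$$\liminf_{t\to\infty}\mathbb E\,\mathcal W_j(\hat\mu_t,\mu)\ge\mathbb E\,\mathcal W_j(\hat\mu_\infty,\mu).\tag{3.1}$$

**Lemma 3.1.** *In an admissible run, $k=\min\{D,b_0-1+a\}$ almost surely. For all $j$ and all $v\in\mathbb R^D$ with $|v|=1$,*
$$\mathbb E\Pi=\tfrac kDI_D,\qquad\operatorname{Var}\big(\tfrac Dk\,v^\top\Pi v\big)\le\tfrac2k,\qquad\mathbb Ep=0,\qquad\mathbb Ep_j^2\le\tfrac1{b_0}.$$

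*Proof.* Only kicks change the hull. Hence $S=\bar y_0+V$, where $V$ is spanned by the kick directions and by $b_0-1$ orthonormal contrasts of the initial particles. These are independent standard Gaussian vectors, independent of $\bar y_0\sim\mathcal N(0,I_D/b_0)$. So $V$ is uniformly distributed and $p=(I-\Pi)\bar y_0$. For $k<D$, the variable $v^\top\Pi v$ has law $\mathrm{Beta}(\frac k2,\frac{D-k}2)$, with mean $r=k/D$ and variance $2r(1-r)/(D+2)$. For $k=D$ we have $\Pi=I_D$. ∎

The two lemmas suggest what to expect from ALDI with $k=B-1$. In each fixed direction, the hull carries a fraction $k/D$ of the prior variance, while the determinant inflates the ensemble covariance by about $D/k$. Without data these effects cancel. The data, however, are weighed against the reduced variance.

## 4 Theoretical foundations

### 4.1 Lower bounds on the batch size

**Theorem 4.1 (Long-time error).** *Assume in addition that $|u^\top\nabla^2L(y)v|\le\beta\|u\|\|v\|$ on $\mathbb R^D$. Let $m_*$ be the mean of $\mu_*^D$. Every admissible run whose last stage is ALDI satisfies*
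$$\liminf_{t\to\infty}\mathbb E\,\mathcal W_1(\hat\mu_t,\mu_*^D)\ \ge\ \Big(1-\frac kD\Big)\frac{\|m_*\|}{1+\beta\lambda_1},\qquad\text{where }k\le B-1.$$

*Proof.* Let $m_S$ and $g_S$ be the expectations of $\bar y$ and $\hat\mu(\nabla L)$ under $P_S$, and let $g_*=\mu_*^D(\nabla L)$. A common translation of all particles along $V$ leaves the determinant in (2.3) unchanged. Integration by parts in these directions gives $\Pi(m_S+g_S)=0$, that is, $m_S=p-\Pi g_S$. In the same way, $m_*=-g_*$. Therefore
$$(I-\Pi)m_*-p=(m_*-m_S)+\Pi(g_*-g_S).$$
Put $w=\mathbb E_{P_S}\mathcal W_1(\hat\mu,\mu_*^D)$. Then $\|m_*-m_S\|\le w$. Since $\|x\|\le\sqrt{\lambda_1}|x|$, the Hessian bound gives $|\nabla L(y)-\nabla L(y')|\le\beta\sqrt{\lambda_1}\|y-y'\|$, and so $\|\Pi(g_*-g_S)\|\le\beta\lambda_1w$. Hence
$$\|(I-\Pi)m_*-p\|\le(1+\beta\lambda_1)w .$$
Average over $S$, and use Jensen's inequality, Lemma 3.1 and (3.1). ∎

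The next result addresses the question about informed noise. It does not require an admissible run.

**Theorem 4.2 (Data-independent hulls).** *Let $\lambda_1=1$ and $L_\pm(y)=\frac12(y_1\mp1)^2$, with posteriors $\mu_\pm$ on $\mathbb R^D$. For each sign, start ALDI from a random ensemble of $B$ particles that are not all equal. Assume that the two affine hulls have the same law. If $\liminf_{t\to\infty}\mathbb E\,\mathcal W_2(\hat\mu_t,\mu_\pm)\le\delta$ for both signs, then*
$$B\ge(1-7\delta)(D-1).$$

*Proof.* We may assume $\delta<1/7$. Fix $S$, and let $w_\pm$ be the expected $\mathcal W_2$ errors under the two measures $P_S$. Put $q=Q^\top e_1$. Lemma 2.1 applies with $\Sigma=(I+qq^\top)^{-1}$ and $n=B-1+D-k\ge D$. With $v=q^\top\Sigma q=|q|^2/(1+|q|^2)\le\frac12$, it gives
$$\mathbb E\bar y_1=p_1+v(\pm1-p_1),\qquad BC(Y)_{11}\sim v\chi_n^2 .$$
The first marginal of $\mu_\pm$ is $\mathcal N(\pm\frac12,\frac12)$. The distance $\mathcal W_2$ dominates both the difference of the means and the difference of the standard deviations of the first marginals. Since $\mathbb E\chi_n\ge\sqrt{n-1}$, we obtain
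$$1-2v\le w_++w_-,\qquad\sqrt{2v\,(D-1)/B}\le1+\sqrt2\,w_+ .$$
Use $\sqrt{2v}\ge2v$, average over $S$, and apply (3.1), which holds for any initial ensemble. This yields $(1-2\delta)\sqrt{(D-1)/B}\le1+\sqrt2\delta$. Thus $B\ge(1-4\delta)(1-2\sqrt2\delta)(D-1)\ge(1-7\delta)(D-1)$. ∎

**Remark 4.1.** Take the ensemble after the last enrichment as the initial condition. For a data-independent first batch, the theorem then covers Gaussian kicks with any data-independent covariance, kicks along leading Karhunen–Loève modes, and kicks along $\nabla L_\pm$, which is parallel to $e_1$. Knowing the single informed direction does not help: a hull that gives the right mean gives a variance too large by a factor of about $D/B$ or more.

### 4.2 Enrichment as a homotopy

Let $J(\rho)=\mathrm{KL}(\mathcal N_\rho|\gamma)$. For a measure $\rho$ on $\mathbb R^N$ with covariance $C_\rho$, and with $\gamma_N$ in place of $\gamma$,
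$$J(\rho)=\tfrac12\big(\rho(|y|^2)-N-\log\det C_\rho\big)=\sup_\nu\rho\Big(\log\frac{\mathrm d\nu}{\mathrm d\gamma_N}\Big),\tag{4.1}$$
where $\nu$ ranges over nondegenerate Gaussians. On $H$, $J$ is the supremum of these expressions over the finite-dimensional marginals. Hence $J$ is convex and $0\le J\le\mathrm{KL}(\cdot|\gamma)$.

For $\kappa\ge0$ define
$$F_\kappa(\rho)=\rho(L)+\mathrm{KL}(\rho|\gamma)+\kappa J(\rho),\qquad f_\kappa(L)=\inf_\rho F_\kappa(\rho).$$
Here $\rho$ ranges over probability measures with $\mathrm{KL}(\rho|\gamma)<\infty$. These have finite second moments, by (A.2) below. Note that
$$F_\kappa(\rho)=\mathrm{KL}(\rho|\mu_*)+\kappa J(\rho)+f_0(L),\qquad f_0(L)=-\log\gamma(e^{-L}).\tag{4.2}$$
We do not need the infimum to be attained.

**Lemma 4.1 (Generalized minimizer).** *All minimizing sequences of $F_\kappa$ converge in total variation to the same measure $\rho_\kappa$. It satisfies $\mathrm{KL}(\rho_\kappa|\gamma)<\infty$ and*
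$$F_\kappa(\rho)\ge f_\kappa(L)+\mathrm{KL}(\rho|\rho_\kappa)\quad\text{for all }\rho.\tag{4.3}$$

*Proof.* Let $\bar\rho=t\rho+(1-t)\rho'$ with $0<t<1$. Expanding the entropies and using the convexity of $J$ gives
$$tF_\kappa(\rho)+(1-t)F_\kappa(\rho')\ge f_\kappa(L)+t\,\mathrm{KL}(\rho|\bar\rho)+(1-t)\mathrm{KL}(\rho'|\bar\rho).$$
With $t=\frac12$, Pinsker's inequality shows that minimizing sequences are Cauchy and have a common limit. Its entropy is finite by lower semicontinuity. For (4.3), let $\rho'$ run through a minimizing sequence, divide by $t$, and let $t\to0$. Both limits use the lower semicontinuity of $\mathrm{KL}(\rho|\cdot)$. ∎

**Proposition 4.1.**

1. *$\rho_0=\mu_*$.*
2. *For a linear model, $\rho_\kappa=\mu_s$ with $s=1/(1+\kappa)$.*
3. *For $\kappa>0$, we have $\rho_\kappa=\mu_*$ if and only if $\mathcal N_{\mu_*}=\gamma$.*

*Proof.* Part 1 and the "if" in part 3 follow from (4.2).

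For a linear model, $\mu_s$ is Gaussian and $\log(\mathrm d\mu_s/\mathrm d\gamma)=-sL+\text{const}$ is quadratic. Hence $J(\rho)=\mathrm{KL}(\mathcal N_\rho|\mu_s)-s\rho(L)+\text{const}$. Since $1-\kappa s=s$,
$$F_\kappa(\rho)=\mathrm{KL}(\rho|\mu_s)+\kappa\,\mathrm{KL}(\mathcal N_\rho|\mu_s)+\text{const},$$
which is minimized by $\mu_s$.

Finally, suppose that $\kappa>0$ and $\rho_\kappa=\mu_*$. Insert $\rho=\gamma$ in (4.2) and (4.3). As $J(\gamma)=0$ and $\mathrm{KL}(\gamma|\mu_*)<\infty$, we get $f_\kappa(L)\le f_0(L)$. A minimizing sequence therefore satisfies $\mathrm{KL}(\rho^{(j)}|\mu_*)\to0$ and $J(\rho^{(j)})\to0$.

Let $\psi$ be a polynomial of degree at most two in finitely many coordinates. The second limit and (4.1) give $\rho^{(j)}(\psi)\to\gamma(\psi)$. The first gives $\rho^{(j)}(\psi)\to\mu_*(\psi)$, because
$$\pm\rho^{(j)}(\psi)\le t^{-1}\big(\mathrm{KL}(\rho^{(j)}|\mu_*)+\log\mu_*(e^{\pm t\psi})\big)$$
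and the exponential moments are finite for small $t>0$. Thus $\mathcal N_{\mu_*}=\gamma$. ∎

We can now state the main result.

**Theorem 4.3 (High-dimensional equilibrium).** *Let Assumption 2.1 hold. Consider a sequence of admissible runs with $\min\{b_0,D\}\to\infty$ and*
$$\tilde\kappa:=\frac{d-k}B\to\kappa\in[0,\infty),\qquad\tilde\tau:=\frac{(1+\tilde\kappa)\,k}{\eta D}\to1 .$$
*Then $\mathcal W_1(\hat\mu_\infty,\rho_\kappa)\to0$ in probability. The same holds for $\mathcal W_2$ if the model is linear, or if $d=k$ along the sequence.*

The proof is in Appendix A.

**Corollary 4.1 (Sharp threshold for ALDI).** *Consider admissible runs whose last stage is ALDI and whose added particles, if any, are all kicks. Let $\min\{b_0,D\}\to\infty$ and $\min\{B/D,1\}\to s\in(0,1]$. Then $\hat\mu_\infty\to\rho_{(1-s)/s}$ in $\mathcal W_1$, in probability. For a linear model,*
$$\mathcal W_2(\hat\mu_\infty,\mu_s)\to0\quad\text{in probability}.$$
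*For any model with $\mathcal N_{\mu_*}\ne\gamma$, the limit is the posterior if and only if $s=1$.*

*Proof.* Here $k=\min\{D,B-1\}$, so $\tilde\kappa\to(1-s)/s$ and $\tilde\tau\to1$. Apply Theorem 4.3 and Proposition 4.1. ∎

The threshold does not depend on the number of observations or on the decay of the $\lambda_j$. The next corollary shows that the hull itself is large enough.

**Corollary 4.2 (Dimension-independent consistency).** *Use $(d,\eta)=(k,k/D)$ in the last stage. For every $\delta>0$ there is $b_\delta$, depending only on $\delta$, $L$ and $(\lambda_j)$, such that every admissible run with $\min\{b_0,D\}\ge b_\delta$ satisfies*
$$\lim_{t\to\infty}\mathbb P\big(\mathcal W_2(\hat\mu_t,\mu_*)>\delta\big)\le\delta .$$

*Proof.* Here $\tilde\kappa=0$ and $\tilde\tau=1$. A sequence of counterexamples would contradict Theorem 4.3. ∎

This modification needs no extra forward calls per step, and it coincides with ALDI once $k=D$.

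**Remark 4.2.** Theorems 4.1–4.3 use the dynamics only through convergence to $P_S$. They apply to any ensemble sampler with this equilibrium. In view of Remark 2.1, the stretch move of [10] is a natural candidate, since it preserves both the hull and the product posterior. We do not prove its ergodicity on a hull.

## 5 Examples and finite-time bounds

### 5.1 A scalar observation

Let $L(y)=(y_1-\Delta)^2/(2\sigma^2)$, so that $\beta\lambda_1=\sigma^{-2}$. The limit in Corollary 4.1 has first marginal
$$\mathcal N\Big(\frac{s\Delta}{s+\sigma^2},\frac{\sigma^2}{s+\sigma^2}\Big).$$
With $B=D/10$, ALDI therefore solves the problem with ten times the true noise variance. The error of the limiting mean is $(1-s)\|m_*\|/(1+s\beta\lambda_1)$. This matches the bound in Theorem 4.1 up to a factor that tends to one as $s\to1$.

### 5.2 The translation problem

The first benchmark in [7, Section 5.1.1] moves a Gaussian without changing its covariance. In dimension $D$, let the target be $\mathcal N(m_*,I_D)$ and the auxiliary measure $\gamma_D$. For a switch design $h\colon[0,\infty)\to[0,1]$, the potential at time $t$ is $\frac12|y-h(t)m_*|^2$, up to a constant.

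**Theorem 5.1.** *Start ALDI for this potential from $B$ independent samples of $\gamma_D$, with $2\le B\le D$ and no enrichment. Let $h$ be deterministic and measurable. Then $\mathbb E\bar y_t=\alpha(t)m_*$, where*
$$0\le\alpha(t)\le\frac{B-1}D\big(1-e^{-Dt/B}\big)\quad\text{for all }t\ge0.$$
*If $h\equiv1$ and $B<D$, then also*
$$\alpha(t)\ge\frac{B-1}D\Big(1-\sqrt{\tfrac D{D-B}}\;e^{-(D-B)t/B}\Big).$$

The proof is in Appendix C. The expected Wasserstein error is thus at least $(1-\frac{B-1}D)\|m_*\|$ at every time. A consistency statement of the kind in [7, Theorem 4.1], with accuracy $\delta$, therefore needs
$$B\ge1+\big(1-\delta/\|m_*\|\big)D,$$
however the time horizon and the switch are designed. For $h\equiv1$ and $B/D\to s<1$, the expected mean approaches that of the intermediate measure at a rate independent of $D$.

### 5.3 Very small ensembles

For $B\ll D$, the expected mean hardly moves, also for nonlinear models.

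**Proposition 5.1.** *Let Assumption 2.1 hold. Start ALDI from $B$ independent samples of $\gamma_D$, with $2\le B\le D$, without enrichment or homotopy. Then $|\mathbb E\bar y_t|^2\le2\gamma_D(L)\,(B-1)/D$ for all $t\ge0$.*

*Proof.* Let $P_t$ be the law of $Y_t$ given $S$. By Remark 2.1, $P_0=P_S^0$. Since $\mathrm{KL}(P_t|P_S)$ is nonincreasing and $L\ge0$,
$$\mathrm{KL}(P_t|P_S^0)\le B\,\mathbb E_{P_S^0}\hat\mu(L).$$
Let $|v|=1$. Under $P_S^0$, the variable $v\cdot(\bar y-p)$ has law $\mathcal N(0,v^\top\Pi v/B)$. The entropy inequality therefore gives
$$\big(\mathbb E_{P_t}\,v\cdot(\bar y-p)\big)^2\le2\,v^\top\Pi v\;\mathbb E_{P_S^0}\hat\mu(L).$$
Take square roots and average over $S$, using the Cauchy–Schwarz inequality and Lemma 3.1. ∎

## 6 Conclusion and outlook

For prior initialization and kicks, the final batch of an enriched ALDI run can be reduced to $(1-o(1))D$ particles. No smaller fixed fraction of $D$ suffices if the data change the mean or the covariance. For linear models, enrichment below this threshold acts as a homotopy with switch value $B/D$. The threshold comes from the constants in the drift and disappears when they are adapted to the hull.

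Three questions remain open here.

- **Rates and discretization.** Theorem 4.3 gives no rate, and we do not treat time stepping.
- **Faster growing models.** Assumption 2.1 excludes the log-normal Darcy problem.
- **Data-dependent hulls.** Theorem 4.2 does not cover kick directions whose law depends on the observed data.

## A Proof of Theorem 4.3

Limits are taken along the given sequence of runs, along which $k,B\to\infty$. We write $y=y^{\le N}+y^{>N}$ for the splitting after $N$ coordinates, and $\ell_N=\sum_{j>N}\lambda_j$. Constants $c$ depend only on $L$ and $(\lambda_j)$. By (2.1), $L(y)\le c(1+\|y\|^2)$.

### A.1 Roadmap of the proof

For a function $A\ge0$ of the ensemble, define the free energy
$$\phi_S(A)=-\frac1B\log\mathbb E_{P_S^0}e^{-BA}=\inf_P\Big\{\mathbb E_PA+\frac1B\mathrm{KL}(P|P_S^0)\Big\}.\tag{A.1}$$
The second equality is the Gibbs variational principle. For $A=\hat\mu(L)$, the infimum is attained at $P_S$.

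**Proposition A.1.** *For every $L\ge0$ satisfying (2.1), smooth or not, $\phi_S(\hat\mu(L))\to f_\kappa(L)$ in probability.*

For fixed $N$ we construct an ensemble distribution $\hat\nu$ on $\mathbb R^N$ that is close to $\hat\mu$ and whose law does not depend on $S$. Let $f_\kappa^N(L)$ be the analogue of $f_\kappa(L)$ on $(\mathbb R^N,\gamma_N)$. Then
$$|\phi_S(\hat\mu(L))-f_\kappa(L)|\le\underbrace{|\phi_S(\hat\mu(L))-\phi_S(\hat\nu(L))|}_{\rm(I)}+\underbrace{|\phi_S(\hat\nu(L))-f^N_\kappa(L)|}_{\rm(II)}+\underbrace{|f_\kappa^N(L)-f_\kappa(L)|}_{\rm(III)}.$$
After bounding these terms, we deduce the theorem by perturbing $L$.

### A.2 Moments and the reduced ensemble

**Lemma A.1.** *For $N\ge0$ let $\theta_N=\|p^{>N}\|^2+\frac{1+\tilde\kappa}\eta\sum_{N<j\le D}\lambda_j\Pi_{jj}$. Then $\theta_N=\mathbb E_{P^0_S}\hat\mu(\|y^{>N}\|^2)$, and eventually $\mathbb E\theta_N\le2\ell_N$. For all probability measures $\rho$ and $P$,*
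$$\rho(\|y^{>N}\|^2)\le\ell_N\big(2+4\,\mathrm{KL}(\rho|\gamma)\big),\tag{A.2}$$
$$\mathbb E_P\,\hat\mu(\|y^{>N}\|^2)\le\theta_N\big(2+4\,\mathrm{KL}(P|P_S^0)/B\big).\tag{A.3}$$

*Proof.* Suppose that $X$ is distributed under $P^0$ as the squared norm of a Gaussian vector whose covariance has operator norm at most $v$. Diagonalizing, and using $-\log(1-x)\le2x$ on $[0,\frac12]$, gives $\log\mathbb E_{P^0}e^{X/(4v)}\le\mathbb E_{P^0}X/(2v)$. The entropy inequality then yields
$$\mathbb E_PX\le2\,\mathbb E_{P^0}X+4v\,\mathrm{KL}(P|P^0).$$
With $P^0=\gamma$ and $v=\ell_N$, this is (A.2).

Now take $P^0=P_S^0$ and $X=B\hat\mu(\|y^{>N}\|^2)$. By Lemma 2.1, $X$ is distributed as the sum of the squared norms of $n+1=B(1+\tilde\kappa)$ independent Gaussian vectors. Each has covariance with trace $\eta^{-1}\sum_{N<j\le D}\lambda_j\Pi_{jj}\le\theta_N$. One has mean $\sqrt B\,p^{>N}$, and the others are centered. So $\mathbb E_{P^0}X=B\theta_N$, and $v=\theta_N$ gives (A.3). Finally, $\mathbb E\theta_N\le(b_0^{-1}+\tilde\tau)\ell_N$ by Lemma 3.1. ∎

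Fix $N\ge1$, and let $G$ be the upper left $N\times N$ block of $\Pi$. It is almost surely invertible once $k\ge N$. Put
$$\tilde G=\frac{1+\tilde\kappa}\eta\,G,\qquad u^{(i)}=\tilde G^{-1/2}(y^{(i)}-p)^{\le N},\qquad\hat\nu=\frac1B\sum_i\delta_{u^{(i)}}.$$
By Lemma 3.1 and polarization, $\tilde G=\tilde\tau\frac DkG\to I_N$ and $p^{\le N}\to0$ in probability. Hence there is $\varepsilon=\varepsilon(S)$, tending to zero in probability, with
$$\|u^{(i)}-(y^{(i)})^{\le N}\|\le\varepsilon\,(1+\|y^{(i)}\|).\tag{A.4}$$

**Lemma A.2.** *Under $P_S^0$, the law of $(u^{(i)})_i$ is proportional to $e^{-\tilde\kappa BJ(\hat\nu)}\gamma_N^{\otimes B}$.*

*Proof.* Let $E\in\mathbb R^{D\times N}$ be the inclusion of the first $N$ coordinates. Choose $\Pi EG^{-1/2}$ as the first $N$ columns of $Q$. The other columns are then annihilated by $E^\top$. So $(Qz)^{\le N}=G^{1/2}z^{\le N}$ and $u^{(i)}=\sqrt{\eta/(1+\tilde\kappa)}\,(z^{(i)})^{\le N}$.

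Regard $Z$ as a $k\times B$ matrix. Then $\det(BC(Z))$ is the Gram determinant of its centered rows, which lie in $\mathbf 1^\perp\cong\mathbb R^{B-1}$. It is the product of two factors. The first is the Gram determinant of the first $N$ centered rows. The second is that of the remaining centered rows, projected onto the orthogonal complement of the first $N$.

For independent centered Gaussian entries of equal variance, the conditional law of the second factor does not depend on the first $N$ rows, by rotation invariance. Integrating out the remaining rows therefore leaves a density proportional to
$$\det C(U)^{\tilde\kappa B/2}\exp\Big(-\frac{1+\tilde\kappa}2\sum_i|u^{(i)}|^2\Big),\qquad U=(u^{(i)})_i.$$
By (4.1), this is the claim. ∎

### A.3 Bounding (I)

Fix $R>0$ and $0<\delta\le1$, and suppose that
$$\theta_0\le R,\qquad\theta_N\le\delta,\qquad\varepsilon^2\le\delta.\tag{A.5}$$
By Lemma A.1, this fails with probability at most $2\ell_0/R+2\ell_N/\delta+o(1)$.

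By (A.4), $\|u^{(i)}\|\le1+2\|y^{(i)}\|$. So $\hat\mu(L)$ and $\hat\nu(L)$ both have expectation at most $c(1+R)$ under $P_S^0$. For both, the infimum in (A.1) can thus be restricted to measures with $\mathrm{KL}(P|P_S^0)\le c(1+R)B$. For such $P$, (2.1) and the Cauchy–Schwarz inequality give
$$\mathbb E_P|\hat\mu(L)-\hat\nu(L)|\le M\Big(\mathbb E_P\hat\mu\big((2+3\|y\|)^2\big)\Big)^{1/2}\Big(\mathbb E_P\hat\mu\big(\|y^{>N}\|^2+\varepsilon^2(1+\|y\|)^2\big)\Big)^{1/2}.$$
By (A.3), it follows that ${\rm(I)}\le c_R\sqrt\delta$ on the event (A.5), with $c_R$ independent of $N$ and $\delta$.

### A.4 Bounding (II)

By Lemma A.2, $\phi_S(\hat\nu(L))=\Lambda(L)-\Lambda(0)$, where
$$\Lambda(L)=-\frac1B\log\int e^{-B(\hat\nu(L)+\tilde\kappa J(\hat\nu))}\,\mathrm d\gamma_N^{\otimes B}.$$
We show that $\Lambda(L)\to f^N_\kappa(L)$. Since $f_\kappa^N(0)=0$, this gives ${\rm(II)}\to0$.

Let $P$ be a law on $(\mathbb R^N)^B$ with finite entropy, and let $\bar\rho=\mathbb E_P\hat\nu$. Superadditivity and convexity of the entropy give $\mathrm{KL}(P|\gamma_N^{\otimes B})\ge B\,\mathrm{KL}(\bar\rho|\gamma_N)$. The supremum in (4.1) gives $\mathbb E_PJ(\hat\nu)\ge J(\bar\rho)$. By the Gibbs variational principle,
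$$\Lambda(L)\ge f^N_{\tilde\kappa}(L)\ge\min\{1,\tilde\kappa/\kappa\}\,f_\kappa^N(L),$$
where the minimum is read as $1$ if $\kappa=0$.

Conversely, fix $\rho$ on $\mathbb R^N$ with finite entropy, and $\zeta>0$. Then $\rho$ has finite second moments and a nondegenerate covariance. By the law of large numbers, the event
$$\mathcal A=\Big\{\hat\nu(L)+\tilde\kappa J(\hat\nu)+\hat\nu\Big(\log\frac{\mathrm d\rho}{\mathrm d\gamma_N}\Big)\le F_\kappa(\rho)+\zeta\Big\}$$
satisfies $\rho^{\otimes B}(\mathcal A)\to1$. After a change of measure, the integral defining $\Lambda(L)$ is at least $e^{-B(F_\kappa(\rho)+\zeta)}\rho^{\otimes B}(\mathcal A)$. Hence $\limsup\Lambda(L)\le f_\kappa^N(L)$.

### A.5 Bounding (III)

Let $L_N(y)=L(y^{\le N})$. Passing to the marginal on $\mathbb R^N$ does not increase $\mathrm{KL}$ or $J$, and appending independent standard Gaussian coordinates leaves both unchanged. Hence $f_\kappa^N(L)=f_\kappa(L_N)$.

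Testing with $\gamma$ shows that $f_\kappa(L)$ and $f_\kappa(L_N)$ are at most $c$. Both infima can therefore be restricted to $\mathrm{KL}(\rho|\gamma)\le c$. For these $\rho$, (2.1) and (A.2) give $\rho(|L-L_N|)\le c\sqrt{\ell_N}$. Thus ${\rm(III)}\le c\sqrt{\ell_N}$.

Choosing first $R$ large, then $\delta$ small, and then $N$ large proves Proposition A.1. ∎

### A.6 Convergence of the ensemble

Let $\psi\colon H\to[0,1]$ be Lipschitz and $t>0$. Then $L+t\psi$ is nonnegative and satisfies (2.1). By (4.3) and Pinsker's inequality,
$$f_\kappa(L+t\psi)\ge f_\kappa(L)+t\rho_\kappa(\psi)+\inf_{x\ge0}(2x^2-tx)=f_\kappa(L)+t\rho_\kappa(\psi)-\frac{t^2}8.$$
Markov's inequality and Proposition A.1 give
$$\begin{aligned}\frac1B\log P_S\big(\hat\mu(\psi)\le\rho_\kappa(\psi)-t\big)&\le t\rho_\kappa(\psi)-t^2-\phi_S(\hat\mu(L+t\psi))+\phi_S(\hat\mu(L))\\&\le-\tfrac78t^2+o_{\mathbb P}(1).\end{aligned}$$
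Applying this also to $1-\psi$ shows that $\hat\mu_\infty(\psi)\to\rho_\kappa(\psi)$ in probability. Countably many such $\psi$ determine weak convergence, so $\hat\mu_\infty\to\rho_\kappa$ weakly, in probability.

By (A.1), $\mathrm{KL}(P_S|P_S^0)\le B\,\mathbb E_{P_S^0}\hat\mu(L)\le cB(1+\theta_0)$. Then (A.3) gives
$$\mathbb E_{P_S}\hat\mu(\|y\|^2)\le c\,\theta_0(1+\theta_0),\tag{A.6}$$
so the second moments of $\hat\mu_\infty$ are bounded in probability. Weak convergence with bounded second moments implies $\mathcal W_1$ convergence, and with bounded fourth moments it implies $\mathcal W_2$ convergence [20, Theorem 6.9]. It remains to bound the fourth moments in the two special cases.

*The case $d=k$.* Given $S$, the particles are independent with law proportional to $e^{-L}\gamma_S$, where $\gamma_S=\mathcal N(p,\Pi/\eta)$. We have $\gamma_S(\|y\|^4)\le3\theta_0^2$, and $\gamma_S(e^{-L})\ge e^{-c(1+\theta_0)}$ by Jensen's inequality. So $\mathbb E_{P_S}\hat\mu(\|y\|^4)\le3\theta_0^2e^{c(1+\theta_0)}$.

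*The linear case.* Here $P_S$ is invariant under orthogonal transformations of the particle index that fix $\mathbf 1$. Together with Lemma 2.1, this shows that each coordinate $y_j^{(1)}$ has the law of $c_0+c_1\xi+c_2\chi_n\omega_1$ for suitable constants. The variables $\xi\sim\mathcal N(0,1)$, $\chi_n$ and $\omega$ are independent, and $\omega$ is uniform on the unit sphere of $\mathbf 1^\perp$.

Since $\mathbb E\chi_n^4\le3n^2$ and $\mathbb E\omega_1^4\le3(\mathbb E\omega_1^2)^2$, the fourth moment of each coordinate is at most $9$ times its squared second moment. Minkowski's inequality gives $\mathbb E_{P_S}\|y^{(1)}\|^4\le9\,(\mathbb E_{P_S}\|y^{(1)}\|^2)^2$, and (A.6) concludes the proof. ∎

## B Proof of Proposition 2.1

The coefficients of (2.2) are smooth, so solutions are unique up to explosion. The substitution $y^{(i)}=p+Qz^{(i)}$ gives the same equation in $\mathbb R^k$, with potential $L(p+Qz)+\frac\eta2|z|^2$. We study it on $\Omega=\{\det C(Z)>0\}$. As in [9], differentiation gives
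$$\nabla_i\cdot C=\frac{k+1}B(z^{(i)}-\bar z),\qquad C\,\nabla_i\log\det C=\frac2B(z^{(i)}-\bar z).$$
Let $w$ be the density in (2.3), which is integrable because $L\ge0$ and $d\ge k$. By these identities, the generator is
$$f\mapsto w^{-1}\sum_i\nabla_i\cdot(w\,C\,\nabla_if).$$
This is the weighted Laplacian of $\Omega$ for the metric $\bigoplus_iC^{-1}$ and the measure $w\,\mathrm dZ$.

In this metric, $f_1=\log\det C$ has squared gradient $4k/B$, and $f_2=\log(1+|Z|^2)$ has squared gradient at most $4/B$. The sets $\{|f_1|+f_2\le R\}$ are compact in $\Omega$. So balls are relatively compact, and each component of $\Omega$ is complete. A complete connected weighted manifold of finite measure is stochastically complete [11, Theorem 11.8]. The solution therefore stays in $\Omega$ forever, and it is reversible with respect to $P_S$.

The heat kernel is strictly positive on each component. Doob's theorem [14] states that a Markov kernel with an invariant probability measure and mutually equivalent transition probabilities converges to that measure in total variation from every starting point. Hence $Z_t$ converges to the normalized restriction of $P_S$ to its component.

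Finally, $\Omega$ is the product of $\mathbb R^k$ and the set of $k\times(B-1)$ matrices of rank $k$. It is connected if $k<B-1$. If $k=B-1$, it has two components, which are exchanged by swapping two particles. The swap preserves $w$ and $\hat\mu$, so both components give the same law of $\hat\mu$. ∎

## C Proof of Theorem 5.1

Put $k=B-1$ and $r=k/D$. Let $Y^0$ be the solution for $h\equiv0$, with the same initial ensemble and noise. By Remark 2.1 and Proposition 2.1, it is stationary and reversible with law $\gamma_D^{\otimes B}$. Let $C_t=C(Y_t^0)$, so that $\mathbb E\operatorname{tr}C_t=kD/B$. Define
$$\partial_tT_{t,u}=-C_tT_{t,u},\qquad T_{u,u}=I,\qquad\varphi(t)=\tfrac1k\mathbb E\operatorname{tr}(\Pi T_{t,0}).$$
Each $T_{t,u}$ is a contraction that preserves $V$ and is the identity on $V^\perp$.

*Response of the mean.* A common translation does not change the covariance. The solution for general $h$ is therefore $Y^0$ translated by
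$$x_t=\int_0^tT_{t,u}C_u\,h(u)\,m_*\,\mathrm du.$$
Rotation invariance and stationarity give $\mathbb ET_{t,u}=(1-r+r\varphi(t-u))I$. Since $T_{t,u}C_u=\partial_uT_{t,u}$, we obtain $\mathbb E\bar y_t=\alpha(t)m_*$ with
$$\alpha(t)=-r\int_0^t\varphi'(t-u)\,h(u)\,\mathrm du.\tag{C.1}$$

*Upper bound.* Let $\bar W=\frac1B\sum_iW^{(i)}$. The centered particles solve a closed equation driven by the processes $W^{(i)}-\bar W$. They are therefore independent of $\bar W$ and of $\bar y_0\sim\mathcal N(0,I/B)$. The mean satisfies $\mathrm d\bar y^0=-C_t\bar y^0\,\mathrm dt+\sqrt2\,C_t^{1/2}\mathrm d\bar W$. Conditioning on the centered particles gives
$$\varphi(t)=\tfrac Bk\,\mathbb E\big[\Pi\bar y_t^0\cdot\Pi\bar y_0\big].$$
This is an autocorrelation of a reversible Markov process. By the spectral theorem, $\varphi(t)=\int e^{-\lambda t}\varsigma(\mathrm d\lambda)$ for a probability measure $\varsigma$ on $[0,\infty)$. In particular, $\varphi'\le0$.

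Moreover, $|\operatorname{tr}(C_uT_{u,0})|\le\operatorname{tr}C_u$ gives $1-\varphi(t)\le Dt/B$, so $\int\lambda\,\mathrm d\varsigma\le D/B$. Jensen's inequality yields $\varphi(t)\ge e^{-Dt/B}$. With (C.1) and $0\le h\le1$, this proves the first claim.

*Lower bound.* For $h\equiv1$ we have $\alpha=r(1-\varphi)$. We use the inverse covariance, which also underlies the Lyapunov function of [16]. Regard $C_t$ and $T=T_{t,0}$ as operators on $V$, and let $\mathsf W$ be the matrix with columns $W^{(i)}$. Itô's formula gives
$$\mathrm dC=\Big(-2C^2+\frac{2(D+B)}BC\Big)\mathrm dt+\mathrm d\mathsf M,\qquad\mathrm d\mathsf M=\sqrt{\tfrac2B}\;C^{1/2}(\mathrm d\mathsf W+\mathrm d\mathsf W^\top)(C^{1/2})^\top.$$
Here $\mathrm d\mathsf M\,C^{-1}\mathrm d\mathsf M=\frac{4(k+1)}BC\,\mathrm dt=4C\,\mathrm dt$. So $C^{-1}$ has drift $2I-2\varkappa\,C^{-1}$, where $\varkappa=(D-B)/B$. Together with $\dot T=-CT$, this shows that $e^{2\varkappa t}\operatorname{tr}(T^\top C_t^{-1}T)$ is a nonnegative local martingale.

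By Lemma 2.1, $BC_0$ is a standard Wishart matrix with $D$ degrees of freedom, so $\mathbb E\operatorname{tr}C_0^{-1}=kB/(D-B)$. The Cauchy–Schwarz inequality now gives
$$k\varphi(t)=\mathbb E\operatorname{tr}T\le\big(\mathbb E\operatorname{tr}C_t\big)^{1/2}\big(\mathbb E\operatorname{tr}(T^\top C_t^{-1}T)\big)^{1/2}\le k\sqrt{\frac D{D-B}}\;e^{-\varkappa t}.\qquad∎$$
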